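\documentclass[aps,reprint,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm,hyperref}
\usepackage{algorithm,algpseudocode}
\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\bra}[1]{\left\langle#1\right|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{Quantum structure learning of Markov random fields from partially observed samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The graph of a Markov random field can be learned even if only a few variables of each sample are observed, but this is expensive. For an $r$-wise field of bounded degree on $n$ variables, a classical learner that reads $q$ variables per sample needs about $(n/q)^r$ samples. We study the case in which the $q$ variables may be chosen in superposition, while each sample still answers only one query. We give a polynomial-time quantum algorithm that uses $\tilde O((n/q)^{\lceil r/2\rceil})$ samples, and we prove a matching lower bound. More generally, if the quantum memory lasts for $t$ samples, the optimal saving over the classical learner is $\min\{t,(n/q)^{\lfloor r/2\rfloor}\}$, up to logarithmic factors. The advantage comes from interference between the two halves of an interaction and does not use Grover search.
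\end{abstract}

\maketitle

\section{Introduction}

A Markov random field (MRF) describes the dependencies among $n$ random variables by an undirected graph, and structure learning asks for this graph given independent samples. After early work on trees \cite{ChowLiu}, efficient algorithms were found for Ising models of bounded degree \cite{Bresler} and for $r$-wise MRFs, whose interactions involve up to $r$ variables \cite{HKM,KM}. These algorithms use $O(\log n)$ complete samples and time $\tilde O(n^r)$. The greedy algorithm of Hamilton, Koehler and Moitra \cite{HKM} also works when complete samples are too expensive to observe. In their \emph{bounded query} model the learner names $q$ variables, sees their values in a fresh sample, and never sees that sample again. For constant $q$ the algorithm then uses $\tilde O(n^r)$ samples.

Quantum algorithms reduce the run time to $\tilde O(n^{(r+1)/2})$ \cite{ZYR,ZWL}. Zhao, Wan and Luo \cite{ZWL} start from the greedy algorithm, and give its tolerance of partial observations as a reason for doing so. Their quantum version loses this property, because maximum finding returns to every sample polynomially many times. Does quantum access still help if each sample answers only one bounded query? There is reason to expect that it does not. Grover search must uncompute what it has read, which is impossible once the sample is gone. Indeed, Buchholz, K\"ubler and Sch\"olkopf \cite{BKS}, extending work of Regev and Schiff \cite{RS}, proved that such one-time oracles give no speed-up for finding the most biased of $n$ independent bits.

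In this work we show that quantum access does help, and we determine by how much. Suppose that the learner can keep a quantum state for $t$ consecutive samples. For every $q$ between a constant and $n$, the number of samples needed to recover the graph is, up to logarithmic factors,
\begin{equation}\label{eq:main}
M_*=\frac{(n/q)^r}{\min\{t,\ (n/q)^{\lfloor r/2\rfloor}\}}.
\end{equation}
Thus superposition alone ($t=1$) gains at most logarithmic factors. With unrestricted memory the exponent falls from $r$ to $\lceil r/2\rceil$, and it cannot fall further. For Ising models and constant $q$, the count drops from $\tilde\Theta(n^2)$ to $O(n\log^3n)$. To our knowledge, no bound below the classical one was known in this model for any $r$.

The algorithm stores a faint quantum copy of each sample. In this copy, a branch that has read one half of an interaction interferes with a branch that has read the other half, so the interaction never has to be read in full. Related effects appear in the computation of parity with half as many queries \cite{Beals}, in quantum fingerprinting \cite{Yao}, and in interferometry with weak thermal light \cite{Tsang}. The difficulty is that about $n^r$ tests, many of them incompatible, must be run on the same stored state, and up to $n$ of them must succeed. We handle this with a version of quantum threshold search \cite{BO} that continues after a success. For the lower bounds we expand the learner's state in characters of the samples, as in Refs.~\cite{Belovs,Zhandry}. Our way of limiting memory comes from the study of learning quantum states \cite{CCHL,CLL,CGK}.

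Section~\ref{sec:prelim} fixes the notation and proves the search subroutine. Section~\ref{sec:classical} recalls the classical algorithm. Section~\ref{sec:quantum} gives the quantum algorithm (Theorem~\ref{thm:upper}), and Sec.~\ref{sec:lower} gives the lower bounds (Theorem~\ref{thm:lower}). Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $\chi_A(x)=\prod_{j\in A}x_j$ for $A\subseteq[n]$ and $x\in\{-1,1\}^n$. The symbol $\triangle$ denotes symmetric difference. Information is measured in bits, and $\log$ has base $2$. The parameters $r\ge2$, $d\ge r-1$ and $0<\alpha\le\beta$ are fixed, and all constants may depend on them. A tilde hides powers of $\log n$. We put $h=\lfloor r/2\rfloor$. For distributions $P,P'$ we write $\mathrm{TV}(P,P')$ for the total variation distance and $\Hel(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$.

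\subsection{Markov random fields}

A binary $r$-wise MRF is a distribution
\begin{equation}
p(x)\propto\exp\Big(\sum_{1\le|A|\le r}\theta_A\chi_A(x)\Big),\qquad x\in\{-1,1\}^n.
\end{equation}
The sets $A$ with $\theta_A\ne0$ are its hyperedges. Its graph $G$ joins two nodes if they lie in a common hyperedge, and $N(u)$ is the set of neighbours of $u$. Given $X_{N(u)}$, the variable $X_u$ is independent of the remaining variables.

\begin{defn}[\cite{HKM}]
The MRF is $(\alpha,\beta)$-non-degenerate if $|\theta_A|\le\beta$ for all $A$, and $|\theta_A|\ge\alpha$ for every hyperedge $A$ that is maximal under inclusion.
\end{defn}

All MRFs below are $r$-wise and $(\alpha,\beta)$-non-degenerate, and their graphs have degree at most $d$.

\subsection{Quantum subroutines}

The threshold search of B\u adescu and O'Donnell \cite{BO} finds one test with a large acceptance probability among $N$ tests, using $O(\log^2N)$ copies of a state. We need a maximal family of such tests on disjoint registers, at the same cost. We use logistic soft thresholds, which also appear in Ref.~\cite{COPW}. The analysis rests on the following inequality.

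\begin{lemma}\label{lem:anti}
Let $P,P'$ be orthogonal projectors, let $K\ge1$ be an integer, and put $\eta=K^{-1/2}$. Then $a=(1+\eta P)^{\otimes K}$ and $a'=(1+\eta P')^{\otimes K}$ satisfy $aa'+a'a\succeq0$.
\end{lemma}

\begin{proof}
Write $(1+\eta P)(1+\eta P')=F+iD$ with the Hermitian operators
\[
F=1+\eta(P+P')+\tfrac{\eta^2}{2}(PP'+P'P),\qquad D=\tfrac{\eta^2}{2i}(PP'-P'P).
\]
Since $PP'+P'P=(P+P')^2-(P+P')$ and $\eta\le1$, we have $F\succeq1$. Hence $D'=F^{-1/2}DF^{-1/2}$ has norm at most $\eta^2=1/K$. Now
\[
aa'=(F^{1/2})^{\otimes K}\,(1+iD')^{\otimes K}\,(F^{1/2})^{\otimes K}.
\]
The middle factor is normal. Each of its eigenvalues is a product of $K$ numbers with arguments in $[-1/K,1/K]$, and so has positive real part. The Hermitian part of the middle factor is therefore positive, and the same follows for $aa'$.
\end{proof}

\begin{lemma}[Threshold matching]\label{lem:match}
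Let $\sigma$ be a state of several registers, and let $\mathcal E$ be a family of nonempty sets of registers. For each $e\in\mathcal E$ let $P_e$ be a projector acting only on the registers in $e$. Call $e$ high if $\tr(P_e\sigma)\ge3/4$, and low if $\tr(P_e\sigma)\le1/4$. There is a measurement of $\sigma^{\otimes K}$ that accepts pairwise disjoint members of $\mathcal E$ such that, except with probability $3|\mathcal E|\exp(-\sqrt K/4)$,
\begin{enumerate}
\item no accepted set is low, and
\item every high set intersects an accepted set.
\end{enumerate}
Its circuit size is polynomial in $K$, $|\mathcal E|$ and the size of circuits that measure the $P_e$.
\end{lemma}

\begin{proof}
We first describe the measurement. With $\eta=K^{-1/2}$, put
\[
a_e=(1+\eta)^{-K/2}(1+\eta P_e)^{\otimes K},\qquad R_e=(1+a_e)^{-1}.
\]
Go through $\mathcal E$ in a fixed order. Skip $e$ if it intersects a set already accepted. Otherwise measure with the Kraus operators $R_e$ (reject) and $(1-R_e^2)^{1/2}$ (accept). Both are functions of the number of copies on which $P_e$ holds. To implement the measurement, compute this number reversibly, rotate an ancilla accordingly, uncompute, and measure the ancilla.

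Fix a set $e$ that is low or high. Let $\Phi=a_e$ in the first case and $\Phi=a_e^{-1}$ in the second. The operator $a_e^{-1}$ is obtained from $a_e$ by replacing $P_e$ with $1-P_e$. So in both cases, using $\ln(1+\eta)\ge\eta-\eta^2/2$,
\[
\tr(\Phi\sigma^{\otimes K})\le(1+\eta/4)^K(1+\eta)^{-K/2}\le\exp\big((1-\sqrt K)/4\big)=:\delta.
\]
At any time, let $\rho$ be the sum of the unnormalized states over those outcome sequences in which no set intersecting $e$ has been accepted. We claim that $\tr(\Phi\rho)$ never increases. Consider one such sequence, followed by the test of a set $f$. If $f$ is disjoint from $e$, both outcomes are retained and both Kraus operators commute with $\Phi$, so the contribution to $\tr(\Phi\rho)$ is unchanged. If $f$ intersects $e$, only rejection is retained. By Lemma~\ref{lem:anti},
\[
(1+a_f)\Phi(1+a_f)=\Phi+(a_f\Phi+\Phi a_f)+a_f\Phi a_f\succeq\Phi.
\]
Thus $R_f\Phi R_f\preceq\Phi$, which proves the claim.

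When the turn of $e$ comes, it is tested exactly on the sequences that make up $\rho$. If $e$ is low, it is accepted with probability $\tr((1-R_e^2)\rho)\le2\tr(a_e\rho)\le2\delta$. If $e$ is high, the second property can fail for $e$ only if $e$ is tested and rejected. This has probability $\tr(R_e^2\rho)\le\tr(a_e^{-1}\rho)\le\delta$. A union bound and $2\exp(1/4)<3$ complete the proof.
\end{proof}

If only the number of samples mattered, we could instead estimate every $\tr(P_e\sigma)$ by dimension-free shadow tomography \cite{JHL,GPSTW}. Lemma~\ref{lem:match} asks for less, and in return gives a polynomial-size circuit even though our state $\sigma$ has polynomially many qubits.

\section{Learning the structure with classical bounded queries}\label{sec:classical}

A classical $q$-bounded query returns at most $q$ chosen coordinates of a fresh sample (Definition 5.9 in Ref.~\cite{HKM}). We recall the greedy algorithm of Ref.~\cite{HKM}, arranged so that all nodes advance together.

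\subsection{The conditional mutual information and its lower bound}

For disjoint $\{u\}$, $I$ and $S$, let $\mu_{u,I|S}$ be the mutual information between $X_u$ and $X_I$ conditioned on $X_S$. It is zero if $I=\emptyset$. The next lemma is the only result on MRFs that we take from the literature.

\begin{lemma}[Theorem 1.2 in Ref.~\cite{HKM}]\label{lem:HKM}
There is a constant $\tau>0$, depending only on $r,d,\alpha,\beta$, with the following property. If $S\subseteq[n]\setminus\{u\}$ does not contain $N(u)$, then some $I\subseteq N(u)\setminus S$ with $1\le|I|\le r-1$ has $\mu_{u,I|S}\ge2\tau$.
\end{lemma}

We set
\begin{equation}
L=\lceil1/\tau\rceil,\qquad \ell=(r-1)L+1,\qquad q_0=2r\ell,\qquad g=\lfloor q/q_0\rfloor,
\end{equation}
and assume $q_0\le q\le n$ until Sec.~\ref{sec:lower}. Then $g=\Theta(q)$.

We always estimate $\mu_{u,I|S}$ from a real vector that approximates the marginal of $p$ on $\{u\}\cup I\cup S$, a set of at most $\ell+r$ nodes. We replace the vector by a nearest probability vector and evaluate the conditional mutual information there. By uniform continuity there is a constant $\delta_0>0$ such that entrywise error at most $\delta_0$ gives error less than $\tau/2$ in $\mu_{u,I|S}$. Comparing the estimate with $3\tau/2$ then separates $\mu_{u,I|S}\ge2\tau$ from $\mu_{u,I|S}\le\tau$.

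\subsection{Classical algorithm}

\begin{defn}
A stage receives sets $S_u\subseteq[n]\setminus\{u\}$ with $|S_u|<\ell$, one for each node. To some nodes $u$ it assigns a set $I_u$ of at most $r-1$ nodes outside $\{u\}\cup S_u$. The stage is correct if every assigned set has $\mu_{u,I_u|S_u}>\tau$, and every $u$ with $N(u)\not\subseteq S_u$ is assigned a set.
\end{defn}

\begin{algorithm}[H]
\caption{\textsc{Greedy}}\label{alg:greedy}
\begin{algorithmic}[1]
\State Set $S_u:=\emptyset$ for all $u$.
\For{$L$ iterations}
\State Run a stage, and set $S_u:=S_u\cup I_u$ for each $u$ that is assigned a set.
\EndFor
\State For all $u$ and $i\in S_u$, declare $i$ a neighbour of $u$ if the estimate of $\mu_{u,\{i\}|S_u\setminus\{i\}}$ is at least $3\tau/2$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
If all stages are correct, Algorithm~\ref{alg:greedy} outputs $G$ with probability at least $1-w/2$, using $O((n/q)\log(n/w))$ classical $q$-bounded queries in its last line.
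\end{lemma}

\begin{proof}
Suppose that $N(u)\not\subseteq S_u$ after the loop. Then $u$ was assigned a set in every stage. By the chain rule, $X_{S_u}$ carries more than $L\tau\ge1$ bit of information about the bit $X_u$, which is impossible. So $N(u)\subseteq S_u$. The quantity in the last line is then $0$ for $i\notin N(u)$ by the Markov property, and at least $2\tau$ for $i\in N(u)$ by Lemma~\ref{lem:HKM}. One query reads $\{u\}\cup S_u$ for $g$ nodes $u$. By Hoeffding's inequality, $O(\log(n/w))$ repetitions for each such batch of nodes give all the marginals to within $\delta_0$.
\end{proof}

A stage can be implemented classically in the same way. Split $[n]$ into $\lceil n/g\rceil$ chunks of at most $g$ nodes. For each choice of chunks $V_1,\dots,V_r$, read these chunks and the sets $S_u$, $u\in V_1$, in $O(\log(n/w))$ samples. This estimates every $\mu_{u,I|S_u}$ with $|I|\le r-1$. The resulting classical algorithm fails with probability at most $w$ and uses
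\begin{equation}\label{eq:classical}
O\big((n/q)^r\log(n/w)\big)
\end{equation}
samples.

\section{Quantum algorithm with bounded queries}\label{sec:quantum}

We keep Algorithm~\ref{alg:greedy} and give a cheaper implementation of a stage.

\subsection{Quantum data input}

As in Ref.~\cite{ZWL}, a sample $x$ is accessed through the unitary $Q_x\ket j\ket b=\ket j\ket{bx_j}$, where $j\in[n]$ and $b\in\{-1,1\}$.

\begin{defn}[Bounded quantum query]
A $q$-bounded quantum query draws a fresh sample $x$ from $p$, applies $Q_x^{\otimes q}$ to registers supplied by the learner, and discards $x$. The registers may be entangled with the learner's memory.
\end{defn}

If the registers hold basis states, this is a classical $q$-bounded query. In the Hadamard basis of the answer qubits, $Q_x^{\otimes q}$ multiplies each basis vector by a character. Hence
\begin{equation}\label{eq:phase}
Q_x^{\otimes q}=\sum_{|A|\le q}\chi_A(x)\,\Pi_A,
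\end{equation}
where the $\Pi_A$ are mutually orthogonal projectors that sum to the identity and do not depend on $x$.

\begin{defn}[Memory span]
A learner has memory span $t$ if its run is divided into blocks of at most $t$ consecutive samples, and only classical information passes from one block to the next. The length of a block and the operations in it may depend on all the classical information available when it begins. The case $t=\infty$ imposes no restriction.
\end{defn}

\subsection{Quantum state preparation for the information quantity}

Fix the sets $S_u$ and an integer $m$ with $1\le m\le n/q$. Put $m_2=\dots=m_r=m$. Put $m_1=m$ if $r$ is even and $m_1=1$ if $r$ is odd, so that $\prod_im_i=m^{2h}$.

We work with $r$ lists of \emph{cells}, where list $i$ has at most $2gm_i$ cells. Each cell $c$ names a node, and several cells may name the same node. A cell of the first list that names $u$ carries the set $J_c=\{u\}\cup S_u$. A cell of any other list that names $j$ carries $J_c=\{j\}$. A \emph{tuple} $e$ consists of one cell from each list. If these cells name $u,j_2,\dots,j_r$, we put
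\[
I(e)=\{j_2,\dots,j_r\}\setminus(\{u\}\cup S_u),\qquad \mu(e)=\mu_{u,I(e)|S_u}.
\]

\begin{lemma}\label{lem:state}
There is a constant $C$ such that $T=Cm^h$ $q$-bounded quantum queries prepare a state $\sigma$, with one register for each cell, that has the following property. For each tuple $e$ there is a projector $P_e$ on the registers of $e$ such that $e$ is high if $\mu(e)\ge2\tau$, and low if $\mu(e)\le\tau$. The preparation and the measurement of $P_e$ have circuits of size polynomial in $n$.
\end{lemma}

\begin{proof}
Pad list $i$ to length $2gm_i$ with dummy cells that carry the empty set, and cut it into $2g$ groups of $m_i$ cells. For each of the $T$ samples, do the following.
\begin{enumerate}
\item Give each cell $c$ a new qubit and an independent, uniformly random label $B_c\subseteq J_c$.
\item Put each group $\Gamma$ of list $i$ in the state $2^{-1/2}\ket{0\cdots0}+(2m_i)^{-1/2}\sum_{c\in\Gamma}\ket{1_c}$, where $1_c$ has its only $1$ at position $c$.
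\item Give each group $\ell$ of the oracle calls. Controlled on $\ket{1_c}$, write the elements of $B_c$ into index registers and set their answer qubits to $\ket-$. All other answer qubits are in the state $\ket+$. Make the query and undo this preparation, which does not depend on the sample.
\end{enumerate}
There are $2gr$ groups, so we use $2gr\ell\le q$ parallel calls. If the sample is $x$, the group $\Gamma$ ends in the state
\begin{equation}
\frac1{\sqrt2}\ket{0\cdots0}+\frac1{\sqrt{2m_i}}\sum_{c\in\Gamma}\chi_{B_c}(x)\ket{1_c}.
\end{equation}
The qubit of $c$ equals $1$ with probability $1/(2m_i)$, and its density matrix has off-diagonal entry $\chi_{B_c}(x)/(2\sqrt{m_i})$. The register of a cell consists of its $T$ qubits and $T$ labels. Let $\sigma$ be the state of all registers, averaged over the samples and labels.

We now construct $P_e$ for $e=(c_1,\dots,c_r)$. Consider one sample. Put $J=\bigcup_iJ_{c_i}$ and $B=B_{c_1}\triangle\cdots\triangle B_{c_r}$. Then $B$ is a uniformly random subset of $J$, independent of $x$. On the $r$ qubits of $e$ consider the observable
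\[
O=\ket{0^{r-h}1^h}\bra{1^{r-h}0^h}+\ket{1^{r-h}0^h}\bra{0^{r-h}1^h},
\]
and let $o\in\{-1,0,1\}$ be its outcome. Given $x$ and the labels, these qubits are in a product state, since they lie in different groups. Each of the two strings in $O$ has ones in $h$ positions $i$ with $m_i=m$. Therefore, conditioned on $x$ and the labels,
\begin{equation}\label{eq:moments}
\E[o]=2^{1-r}m^{-h}\chi_B(x),\qquad \E[o^2]\le2(2m)^{-h}\le m^{-h}.
\end{equation}
For $z\in\{-1,1\}^J$ let $Y_z=2^{r-1}m^h\,o\,\chi_B(z)$. The average of $\chi_B(x)\chi_B(z)$ over $B$ is the indicator of $x_J=z$. So Eq.~(\ref{eq:moments}) gives
\[
\E[Y_z]=p(X_J=z),\qquad \E[Y_z^2]\le4^{r-1}m^h.
\]
Take an integer $C\ge2^{\ell+r}4^r/\delta_0^2$. By Chebyshev's inequality and a union bound over $z$, with probability at least $3/4$ the averages of the $Y_z$ over the $T$ samples are all within $\delta_0$ of their means.

The resulting estimate of $\mu(e)$ is a function of commuting observables on the registers of $e$, namely the labels and the $T$ copies of $O$. Let $P_e$ project onto the event that this estimate is at least $3\tau/2$. It has the required properties.
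\end{proof}

Equation~(\ref{eq:moments}) is the source of the advantage. The mean of $o$ has order $m^{-h}$, although the probability that all $r$ cells are read together has order $m^{-2h}$.

\subsection{Subset finding by threshold matching}

One run of Lemma~\ref{lem:match} may not serve every node, because many nodes can compete for the same cells. We resolve this by duplicating each cell that has been used, in the manner of Clarkson's reweighting \cite{Clarkson}.

\begin{algorithm}[H]
\caption{\textsc{QuantumStage}}\label{alg:stage}
\begin{algorithmic}[1]
\Require The sets $S_u$ and integers $m,K$.
\State For each $i\in[r]$, split $[n]$ into $\lceil n/(gm_i)\rceil$ chunks of at most $gm_i$ nodes.
\For{each choice of chunks $V_1,\dots,V_r$, one from each splitting}
\State For each $i$, let list $i$ have one cell for each node of $V_i$.
\For{$r\lceil\log(n+1)\rceil$ rounds}
\State Prepare $\sigma^{\otimes K}$ by Lemma~\ref{lem:state}, and apply Lemma~\ref{lem:match} to the family of all tuples.
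\For{each accepted tuple $e$, naming $u,j_2,\dots,j_r$}
\State Set $I_u:=I(e)$ and delete the cell of $u$ from list $1$.
\State For $i=2,\dots,r$, add a new cell naming $j_i$ to list $i$.
\EndFor
\EndFor
\EndFor
\Ensure The assigned sets $I_u$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stage}
For some $K=O(\log^2(n/w))$ that does not depend on $m$, Algorithm~\ref{alg:stage} is a correct stage with probability at least $1-w/(2L)$. It has memory span $CKm^h$ and uses $O\big(K(n/q)^rm^{-h}\log n\big)$ samples.
\end{lemma}

\begin{proof}
Each accepted tuple deletes a cell from the first list. So list $i\ge2$ never has more than $|V_i|+|V_1|\le2gm$ cells, and Lemma~\ref{lem:state} applies in every round. The number of rounds in total, and the number of tuples in each round, are polynomial in $n$. Hence some $K=O(\log^2(n/w))$ makes both conclusions of Lemma~\ref{lem:match} hold in all rounds, except with probability $w/(2L)$. Assume that they hold.

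No accepted tuple is low, so every assigned set has $\mu_{u,I_u|S_u}>\tau$. Now let $N(u)\not\subseteq S_u$. Write the set from Lemma~\ref{lem:HKM} as $\{j_2,\dots,j_r\}$, repeating elements if necessary, and consider the chunks with $u\in V_1$ and $j_i\in V_i$. Let $k_i$ be the number of cells of list $i$ that name $j_i$. Every tuple that names $u,j_2,\dots,j_r$ is high.

Suppose that the cell of $u$ survives a round. Then for some $i\ge2$, all $k_i$ cells of list $i$ that name $j_i$ lie in accepted tuples, since otherwise some high tuple would avoid all accepted ones. This $k_i$ doubles. The product $k_2\cdots k_r$ starts at $1$, never decreases, and never exceeds $(n+1)^{r-1}$. So the cell of $u$ cannot survive all the rounds, and $u$ is assigned a set.

It remains to count samples. Since $gm_i\le n$, there are at most $\prod_i2n/(gm_i)=O((n/q)^rm^{-2h})$ choices of chunks. Each takes $O(\log n)$ rounds, and a round uses $KT=CKm^h$ samples. Only classical information passes between rounds.
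\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:upper}
Let $q_0\le q\le n$, $1\le t\le\infty$ and $0<w<1/2$, and let $M_*$ be given by Eq.~(\ref{eq:main}). There is a learner with memory span $t$ that recovers the graph of every $r$-wise $(\alpha,\beta)$-non-degenerate MRF of degree at most $d$ with probability at least $1-w$. It makes one $q$-bounded quantum query to each of $O(M_*\log^5(n/w))$ samples, and its run time is polynomial in $n$ and $\log(1/w)$. For $t=\infty$ the number of samples is
\[
O\big((n/q)^{\lceil r/2\rceil}\log^3(n/w)\big).
\]
\end{theorem}

\begin{proof}
Take $K$ from Lemma~\ref{lem:stage}. If $t<CK$, use the classical algorithm. In this case $(n/q)^r\le tM_*\le CKM_*$, so Eq.~(\ref{eq:classical}) is within the stated bound.

Otherwise let $m$ be the largest integer with $m\le n/q$ and $CKm^h\le t$. Then
\[
m^h\ge2^{-h}\min\{t/(CK),\ (n/q)^h\}.
\]
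Run Algorithm~\ref{alg:greedy} with Algorithm~\ref{alg:stage} for its stages. By Lemma~\ref{lem:stage}, the stages use $O(K^2M_*\log n)$ samples, and $O(K(n/q)^{r-h}\log n)$ samples if $t=\infty$. The last line of Algorithm~\ref{alg:greedy} is within these bounds, because $M_*\ge n/q$. The run time is polynomial by Lemmas~\ref{lem:match} and~\ref{lem:state}. All $L$ stages are correct except with probability $w/2$, and Lemma~\ref{lem:greedy} adds at most $w/2$.
\end{proof}

\section{Lower bounds on the number of samples}\label{sec:lower}

In this section $n\ge r$ and $1\le q\le n$. Let $p_0$ be the uniform distribution. For an $r$-element set $H\subseteq[n]$ let
\begin{equation}
p_H(x)=2^{-n}\big(1+\varepsilon\chi_H(x)\big)\propto\exp\big(\alpha\chi_H(x)\big),\qquad\varepsilon=\tanh\alpha\in(0,1).
\end{equation}
These MRFs belong to our class. The graph of $p_0$ is empty, and the graph of $p_H$ is one $r$-clique. We write $\E_H$ for the average over a uniformly random $H$.

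Our first bound also covers \emph{sequential} queries. Here the $q$ calls of $Q_x$ may be separated by arbitrary quantum operations, and $x$ is discarded before the next sample is drawn.

\subsection{Query histories}

Consider one block of $s$ samples. After deferring measurements, the state following the $k$-th sample is
\[
\phi^{(k)}=U_k(x^{(k)})\cdots U_1(x^{(1)})\phi^{(0)},\qquad U_k(x)=\sum_{|A|\le q}\chi_A(x)U_{k,A},
\]
where $U_k(x)$ is unitary for every $x$. The degree bound also holds for sequential queries, since $Q_x$ is affine in $x$. The block ends with a projective measurement $\{E_y\}$ of $\phi=\phi^{(s)}$.

A \emph{history} is a sequence of sets $\mathbf A=(A_1,\dots,A_s)$. Every vector-valued function of the samples has a unique expansion $f=\sum_{\mathbf A}\chi_{\mathbf A}f_{\mathbf A}$, where $\chi_{\mathbf A}=\prod_k\chi_{A_k}(x^{(k)})$. The \emph{part} of $f$ on a set of histories is the corresponding subsum. Let $\|f\|_0^2$ and $\|f\|_H^2$ be the expectations of $\|f\|^2$ when the samples come from $p_0$ and $p_H$. The outcome distributions of the block are then $P_0(y)=\|E_y\phi\|_0^2$ and $P_H(y)=\|E_y\phi\|_H^2$. They have the same support, because $p_0$ and $p_H$ are positive.

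We have $\|f\|_0^2=\sum_{\mathbf A}\|f_{\mathbf A}\|^2$. In particular, $\pi(\mathbf A)=\|\phi_{\mathbf A}\|^2$ is a probability distribution on histories with $|A_k|\le q$, and it does not depend on $H$. Under $p_H$,
\begin{equation}\label{eq:gram}
\E[\chi_A\chi_{A'}]=\begin{cases}1,&A=A',\\ \varepsilon,&A\triangle A'=H,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
Call two histories \emph{equivalent} if $A_k\triangle A'_k\in\{\emptyset,H\}$ for all $k$. Characters of inequivalent histories are orthogonal under $p_H$.

\subsection{The information in one block}

\begin{lemma}\label{lem:block}
For a block of $s\ge1$ samples, even with sequential queries,
\[
\E_H\Hel(P_0,P_H)=O\big(s^2\log(2s)\,(q/n)^r\big).
\]
\end{lemma}

\begin{proof}
Fix $H$. The \emph{type} of a set $A$ is the unordered pair $\{A\cap H,\ H\setminus A\}$. There are $2^{r-1}$ types, and equivalent histories have the same sequence of types. A \emph{conflict} in a history is a pair $j<k$ with $H\subseteq A_j\triangle A_k$. In other words, $A_j$ and $A_k$ have the same type but different intersections with $H$. Let $\nu_H$ be the expected number of conflicts under $\pi$. Since $|A_j\triangle A_k|\le2q$,
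\begin{equation}\label{eq:nu}
\E_H\nu_H\le s^2\binom{2q}{r}\Big/\binom nr=O\big(s^2(q/n)^r\big).
\end{equation}
Call a history \emph{clean} if it has no conflict. Within its equivalence class, a clean history is determined by choosing one of two intersections for each type. So a class contains at most $\kappa=2^{2^{r-1}}$ clean histories. Write $\phi=\phi^\circ+\phi^\times$, where $\phi^\circ$ is the part on clean histories.

\emph{The part with conflicts.} Clearly $\|\phi^\times\|_0^2\le\nu_H$. To bound the other norm, let $\phi[k,\omega,i]$ be the part of $\phi$ on the histories such that
\begin{itemize}
\item $(A_1,\dots,A_{k-1})$ is clean and $(A_1,\dots,A_k)$ is not,
\item $A_k$ has type $\omega$, and exactly $i$ of the earlier sets have type $\omega$.
\end{itemize}
Here $1\le i<s$, and these parts sum to $\phi^\times$. The conditions involve only the first $k$ sets. Thus $\phi[k,\omega,i]=U_s\cdots U_{k+1}f$, where $f$ is the corresponding part of $\phi^{(k)}$. The function $f$ involves at most $2\kappa$ histories from each equivalence class, so the Cauchy--Schwarz inequality gives $\|f\|_H^2\le2\kappa\|f\|_0^2$. The later unitaries preserve both norms. Hence
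\[
\|\phi[k,\omega,i]\|_H^2\le2\kappa\,\|\phi[k,\omega,i]\|_0^2.
\]
For fixed $\omega$ and $i$, the index $k$ is the position of the $(i+1)$-th set of type $\omega$. Parts with different $k$ therefore have different sequences of types, and they are orthogonal under $p_H$. With $\pi_{\omega,i}=\sum_k\|\phi[k,\omega,i]\|_0^2$, we obtain
\[
\|\phi^\times\|_H\le\sum_{\omega,i}\sqrt{2\kappa\,\pi_{\omega,i}}.
\]
A history counted in $\pi_{\omega,i}$ has at least $i$ conflicts, because $A_k$ conflicts with all $i$ earlier sets of its type. So $\sum_{\omega,i}i\,\pi_{\omega,i}\le\nu_H$. The Cauchy--Schwarz inequality with weights $1/i$ now gives
\begin{equation}\label{eq:bad}
\|\phi^\times\|_H^2\le2^r\kappa\,(1+\ln s)\,\nu_H.
\end{equation}

\emph{The clean part.} Fix $y$ with $P_0(y)>0$, and put $\pi_y(\mathbf A)=\|E_y\phi_{\mathbf A}\|^2$. These weights sum to $P_0(y)$. For $B\subseteq[n]$, let $\xi_y(B)$ be the total weight of the histories with $B\subseteq A_k$ for some $k$. It does not depend on $H$, and
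\begin{equation}\label{eq:xi}
\sum_{|B|=j}\xi_y(B)\le s\binom qjP_0(y).
\end{equation}
By Eq.~(\ref{eq:gram}),
\[
\Delta_y:=\big|\,\|E_y\phi^\circ\|_H^2-\|E_y\phi^\circ\|_0^2\,\big|\le\sum\sqrt{\pi_y(\mathbf A)\pi_y(\mathbf A')},
\]
where the sum runs over ordered pairs of distinct, equivalent, clean histories. For each such pair there are $k$ and $B\subseteq H$ with $A_k\cap H=B$ and $A'_k\cap H=H\setminus B$. A history occurs in at most $\kappa$ pairs as the first member, and in at most $\kappa$ as the second. Applying the Cauchy--Schwarz inequality for each $B$ gives
\[
\Delta_y\le\kappa\sum_{B\subseteq H}\sqrt{\xi_y(B)\,\xi_y(H\setminus B)}.
\]
Square this bound, sum over $H$, and use Eq.~(\ref{eq:xi}):
\begin{equation}\label{eq:good}
\sum_H\Delta_y^2\le2^r\kappa^2s^2P_0(y)^2\sum_{j=0}^r\binom qj\binom q{r-j}=2^r\kappa^2s^2\binom{2q}{r}P_0(y)^2.
\end{equation}

\emph{Combining the parts.} Since $P_0(y)=\|E_y\phi^\circ\|_0^2+\|E_y\phi^\times\|_0^2$,
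\begin{align*}
\big|\sqrt{P_H(y)}-\sqrt{P_0(y)}\big|
&\le\|E_y\phi^\times\|_H+\frac{\big|\,\|E_y\phi^\circ\|_H^2-P_0(y)\big|}{\sqrt{P_0(y)}}\\
&\le\|E_y\phi^\times\|_H+\|E_y\phi^\times\|_0+\frac{\Delta_y}{\sqrt{P_0(y)}}.
\end{align*}
Thus $\Hel(P_0,P_H)\le3\big(\|\phi^\times\|_H^2+\|\phi^\times\|_0^2+\sum_y\Delta_y^2/P_0(y)\big)$. Averaging over $H$ and using Eqs.~(\ref{eq:nu}), (\ref{eq:bad}) and (\ref{eq:good}) proves the lemma.
\end{proof}

To add up the blocks we use a known chain rule for the Hellinger distance (see Ref.~\cite{Jayram}). We prove the form that we need.

\begin{lemma}\label{lem:chain}
Let $P,P'$ be distributions of a finite sequence $(y_1,y_2,\dots)$ with the same support. Let $\Hel_i$ be the value of $\Hel$ for the two conditional distributions of $y_i$ given $y_1,\dots,y_{i-1}$. Then $\mathrm{TV}(P,P')^2\le4\,\E_P\sum_i\Hel_i$.
\end{lemma}

\begin{proof}
Let $Z_i=\sqrt{P'(y_i|y_{<i})/P(y_i|y_{<i})}$. Under $P$, and given $y_{<i}$, we have $\E[1-Z_i]=\Hel_i/2$ and $\E[(1-Z_i)^2]=\Hel_i$. Put $F(v)=\max(1-v,0)^2$. For $0\le v\le1$,
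\[
\E F(vZ_i)\le\E\big[(1-v+v(1-Z_i))^2\big]=F(v)+v\Hel_i.
\]
For $v>1$ we have $\E F(vZ_i)\le\E F(Z_i)\le\Hel_i$. By induction, $Z=\prod_iZ_i$ satisfies $\E_PF(Z)\le\E_P\sum_i\Hel_i$. Finally,
\[
\mathrm{TV}(P,P')=\E_P\max(1-Z^2,0)\le2\,\E_P\max(1-Z,0)\le2\sqrt{\E_PF(Z)}.\qedhere
\]
\end{proof}

\subsection{Unrestricted memory}

Call a set $A$ \emph{light} if $|A\cap H|<r/2$, and \emph{heavy} otherwise. Let $\delta_H$ be the probability under $\pi$ that the history contains a heavy set. The next lemma shows that small amplitudes on heavy sets cannot be amplified. It adapts the damping argument of Regev and Schiff \cite{RS}.

\begin{lemma}\label{lem:heavy}
For a block of $q$-bounded quantum queries and any projector $E$,
\[
\big|\,\|E\phi\|_H-\|E\phi\|_0\,\big|=O(\delta_H^{1/4}).
\]
\end{lemma}

\begin{proof}
By Eq.~(\ref{eq:phase}) we may write $U_k(x)=W_k\sum_A\chi_A(x)\Pi_A$ with a fixed unitary $W_k$. Two light sets never have symmetric difference $H$, so their characters are orthonormal under $p_H$. Let $\Lambda$ be the orthogonal projection of $L^2(p_H)$ onto their span. By Eq.~(\ref{eq:gram}), $\|\Lambda\chi_A\|_H\le\varepsilon$ for every heavy $A$.

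Let $\gamma^{(k)}$ be the part of $\phi^{(k)}$ on histories with only light sets. The two norms agree on $\gamma^{(k)}$, and on its image under any fixed operator. Put $\zeta^{(k)}=\Lambda^{\otimes k}\phi^{(k)}-\gamma^{(k)}$, where $\Lambda$ acts on the dependence on each sample. Then $\zeta^{(0)}=0$ and
\[
\zeta^{(k)}=W_k\Big(\sum_{A\text{ light}}\chi_A(x^{(k)})\,\Pi_A\zeta^{(k-1)}+\sum_{A\text{ heavy}}(\Lambda\chi_A)(x^{(k)})\,\Pi_A\big(\zeta^{(k-1)}+\gamma^{(k-1)}\big)\Big).
\]
Let $\Pi$ be the sum of the $\Pi_A$ over heavy $A$, and put $a_k=\|\Pi\zeta^{(k-1)}\|_H$ and $b_k=\|\Pi\gamma^{(k-1)}\|_H$. The $\Pi_A$ have orthogonal ranges, and $x^{(k)}$ is independent of the earlier samples. Therefore
\[
\|\zeta^{(k)}\|_H^2-\|\zeta^{(k-1)}\|_H^2\le-a_k^2+\varepsilon^2(a_k+b_k)^2\le\frac{\varepsilon^2}{1-\varepsilon^2}\,b_k^2,
\]
where the last step maximizes over $a_k$. Moreover $b_k^2=\|\gamma^{(k-1)}\|_0^2-\|\gamma^{(k)}\|_0^2$, so $\sum_kb_k^2=\delta_H$. Dropping the superscript at $k=s$, we get $\|\zeta\|_H=O(\sqrt{\delta_H})$.

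Since $\gamma$ lies in the range of $\Lambda^{\otimes s}$, we have $\langle\phi,\gamma\rangle_H=\langle\gamma+\zeta,\gamma\rangle_H$. It follows that
\[
\|\phi-\gamma\|_H^2\le1-\|\gamma\|_H^2+2\|\zeta\|_H=O(\sqrt{\delta_H}).
\]
Also $\|\phi-\gamma\|_0^2=\delta_H$ and $\|E\gamma\|_H=\|E\gamma\|_0$. The triangle inequality completes the proof.
\end{proof}

\subsection{Optimality of the algorithm}

\begin{theorem}\label{thm:lower}
Suppose that a learner uses at most $M$ samples and decides whether the graph is empty, with success probability at least $2/3$ on $p_0$ and on every $p_H$.
\begin{enumerate}
\item If it has memory span $t<\infty$, then $M=\Omega\big((n/q)^r/(t\log 2t)\big)$, even with sequential queries.
\item If it makes $q$-bounded quantum queries, then $M=\Omega\big((n/q)^{\lceil r/2\rceil}\big)$, whatever its memory span.
\end{enumerate}
Consequently, for $q_0\le q\le n$, structure learning with $q$-bounded quantum queries and memory span $t$ has sample complexity $\tilde\Theta(M_*)$.
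\end{theorem}

\begin{proof}
For the first part, consider the sequence of outcomes of all blocks. For every $H$, its distributions under $p_0$ and $p_H$ have total variation distance at least $1/3$. Apply Lemma~\ref{lem:chain} with $P$ the distribution under $p_0$. This distribution does not depend on $H$, so we may average over $H$ inside the expectation and apply Lemma~\ref{lem:block} to each block. The block lengths satisfy $s_i\le t$ and $\sum_is_i\le M$. Hence $1/9\le O\big(Mt\log(2t)(q/n)^r\big)$.

For the second part, regard the whole run as one block, and let $E$ project onto the answer ``empty''. Lemma~\ref{lem:heavy} gives $\delta_H=\Omega(1)$ for every $H$. On the other hand, a fixed set of at most $q$ nodes is heavy for at most a fraction $\binom r{\lceil r/2\rceil}(q/n)^{\lceil r/2\rceil}$ of the sets $H$. So $\E_H\delta_H\le2^rM(q/n)^{\lceil r/2\rceil}$.

If $t\le(n/q)^h$, the first part gives $M=\Omega(M_*/\log n)$. Otherwise the second part gives $M=\Omega(M_*)$. Theorem~\ref{thm:upper} supplies the upper bound.
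\end{proof}

A classical learner has memory span $1$, so the first part also shows that it needs $\Omega((n/q)^r)$ samples.

\section{Discussion and conclusion}\label{sec:conclusion}

We have determined, up to logarithmic factors, how many samples are needed to learn the graph of an $r$-wise MRF when each sample answers one bounded quantum query. The saving over classical queries grows linearly with the memory span until it reaches $(n/q)^{\lfloor r/2\rfloor}$. With unrestricted memory, fields of orders $2k-1$ and $2k$ have the same exponent $k$.

The resource saved is samples. The run time is polynomial, but it does not improve on Ref.~\cite{ZWL}, where samples can be reused freely. The constants, including $q_0$, inherit the large dependence on $d$ of the greedy algorithm. The memory span counts samples, and we prove no trade-off in terms of the number of qubits.

Sequential queries change little. A learner with $M$ samples has memory span at most $M$, so the first part of Theorem~\ref{thm:lower} gives $M=\tilde\Omega((n/q)^{r/2})$ for them. Equation~(\ref{eq:main}) therefore remains tight for sequential queries whenever $r$ is even or $t\le(n/q)^{\lfloor r/2\rfloor}$. For odd $r$ and unrestricted memory, their optimal exponent lies between $r/2$ and $(r+1)/2$, and we leave its value open.

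\end{document}
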